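\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,indentfirst}
\usepackage[margin=3cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{hypothesis}{Hypothesis}
\numberwithin{equation}{section}

\newcommand{\man}{\mathcal{M}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\eps}{\epsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\dprod}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Vol}{Vol}
\DeclareMathOperator{\LWE}{LWE}

\begin{document}

\title{The computational cost of the\\ $G$-invariant graph Laplacian}
\author{Claude}
\date{Autonomous unpublished manuscript}
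\maketitle

\begin{abstract}
The $G$-invariant graph Laplacian ($G$-GL) learns a manifold with a known compact symmetry group~$G$ at a rate set by the dimension of the quotient, but it is computed at a cost exponential in the dimension~$d_G$ of the group. We ask whether symmetry removes the curse of dimensionality or only moves it from the sample size to the running time. We consider manifolds with polynomially bounded geometry and a quotient of fixed dimension. For every compact matrix group, we prove that the $G$-GL recovers the Laplace-Beltrami eigenvalues, in all irreducible representations at once, from polynomially many samples. Assuming that Learning With Errors is hard, we show that no polynomial-time algorithm can do the same: noiseless samples from a smooth invariant manifold can be pseudorandom. For tori we determine the trade-off. We give an algorithm that uses $N$ samples and time~$T$ with $\log T$ of order $\log N+d_G/\log^2N$, up to logarithmic factors. This is optimal up to a factor $d_G^{o(1)}$, unless the known attacks on Learning With Errors can be substantially improved. Under that hypothesis, the best possible running time is $\exp(d_G^{1/3+o(1)})$.
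\end{abstract}

\section{Introduction}\label{sec:intro}
Graph Laplacians turn a sample from an unknown manifold $\man\subset\CC^n$ into an approximation of its Laplace-Beltrami operator~$\Delta_\man$, whose low spectrum is then used for clustering, embedding and filtering. Their accuracy deteriorates quickly with the dimension~$d$ of~$\man$. For $N$ uniformly distributed points and the kernel
\begin{equation}\label{eq:kernel}
K(x,y)=e^{-\norm{x-y}^2/\eps},
\end{equation}
the pointwise error is $O(N^{-1/2}\eps^{-1/2-d/4})+O(\eps)$~\cite{singer}, which calls for a sample size exponential in~$d$.

Symmetry offers a way out. Suppose that a known compact group $G$ of unitary matrices, of dimension~$d_G$, acts freely on~$\man$. Extending the steerable graph Laplacian~\cite{landa}, Rosen, Hoyos, Cheng, Kileel and Shkolnisky~\cite{rosen} (see also~\cite{hoyos}) built a graph Laplacian on the union of the orbits of the data points. They proved that this operator, the $G$-GL, has pointwise error
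\begin{equation}\label{eq:rate}
O\left(\frac{1}{N^{1/2}\eps^{1/2+q/4}}\right)+O(\eps),\qquad q=d-d_G .
\end{equation}
This suggests that a symmetric manifold of very high dimension is as easy to learn as its $q$-dimensional quotient.

Two things stand between~\eqref{eq:rate} and that conclusion. The constants in~\eqref{eq:rate} depend on $\man$ and $G$ in an unspecified way, and could be exponential in~$d_G$. More seriously, the entries of the $G$-GL are integrals over~$G$. In~\cite{rosen} they are evaluated by an FFT on a grid, which works well for groups such as $SU(2)$. But a grid that resolves a Gaussian of width $\sqrt\eps$ has about $\eps^{-d_G/2}$ nodes, which is exactly the factor saved in the sample size. It is thus unclear whether the curse of dimensionality has been removed or merely moved.

We answer this question with three results. In this informal description $q$ is fixed, and the ambient dimension, the inverse reach and the inverse accuracy are polynomial in~$d_G$.

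First, the statistical gain is real. For every compact~$G$, polynomially many samples suffice for the $G$-GL to recover the eigenvalues of $\Delta_\man$ up to any polynomial cutoff (Theorem~\ref{thm:samples}).

Second, the gain cannot be realized in polynomial time, by the $G$-GL or by any other method, if the Learning With Errors (LWE) problem is hard. We construct torus-invariant manifolds with a prescribed quotient whose noiseless samples look, to any efficient observer who knows~$G$, like uniform points on a fixed torus of much larger dimension (Theorem~\ref{thm:pseudo}). Estimating the spectrum is also hard for an explicit representation of a product of copies of $SU(2)$ (Theorem~\ref{thm:su2}).

Third, for tori the curse is much milder than exponential, because samples can be exchanged for time. Once $N$ exceeds a fixed polynomial, the optimal running time~$T$ satisfies
\begin{equation}\label{eq:tradeoff}
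\log T=d_G^{\,o(1)}\left(\log N+\frac{d_G}{\log^2N}\right),\qquad\text{so that}\qquad \min_N T=\exp\big(d_G^{1/3+o(1)}\big).
\end{equation}
The upper bound is unconditional (Theorem~\ref{thm:algorithm}). It is attained by replacing quadrature on~$G$ with lattice reduction and a closed formula. The lower bound (Theorem~\ref{thm:lower}) assumes that the known attacks on LWE are essentially optimal.

Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:prelim} fixes the model. Sections~\ref{sec:samples}, \ref{sec:algorithm} and~\ref{sec:lower} present the sample bound, the algorithm and the lower bounds, and Section~\ref{sec:summary} lists open questions. All proofs are in the appendices.

\section{Related work}\label{sec:related}
Three lines of work are close to ours. The first studies the statistical benefit of invariance. The results of~\cite{landa,hoyos,rosen}, and their recent extension to other invariant kernels~\cite{vigder}, are pointwise statements about a fixed manifold. A similar gain is known in regression~\cite{tahmasebi}. Spectral convergence is well understood for the standard graph Laplacian~\cite{burago,calder,cheng}, and was posed as a problem for the $G$-GL in~\cite{rosen}. Theorem~\ref{thm:samples} treats the eigenvalues. Its purpose is the polynomial dependence on the dimension, and we do not optimize its exponents. Its proof adapts the smoothing and geodesic flow arguments of~\cite{burago}, and the use of covariance operators in~\cite{rosasco}.

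The second line concerns computation under symmetry. For regression on a manifold with known eigenfunctions, Soleymani et al.~\cite{soleymani1,soleymani2} enforce exact invariance in polynomial time. Their Sobolev rate is that of the problem without symmetry. Kiani et al.\ proved hardness of learning neural networks under symmetry~\cite{kiani1} and under the manifold hypothesis~\cite{kiani2}. There the difficulty lies in the labels, whereas our data have none. Closest to our work is that of B\"urgisser et al.~\cite{burgisser}, who expressed the distance between two torus orbits as a closest vector problem and proved that it is NP-hard to approximate. We use the same lattice. Their hardness result does not bound the cost of learning, since a learner need not align anything, and its inputs are random points on a manifold of controlled geometry.

The third line is lattice cryptography. LWE is due to Regev~\cite{regev}, and its continuous variants have been used to prove hardness of statistical problems~\cite{bruna,gupte}. In those problems the errors are part of the data distribution. Here they must be stored in the shape of a smooth manifold whose quotient may be a curve. We exchange modulus for dimension by binary expansion, as in~\cite{brakerski}. Our decoder is a variant of block reduction~\cite{schnorr,gama}. That a small determinant improves the performance of lattice reduction is known for the lattices of cryptography~\cite{micreg,ducas}. We prove the version that we need, and show that its hypotheses follow from the reach of the orbits.

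\section{Preliminaries}\label{sec:prelim}
\subsection{Regular invariant manifolds}
We regard $\CC^n$ as a real Euclidean space. Manifolds are smooth, compact and without boundary, but need not be connected. The reach of a submanifold $\mathcal N$ is the supremum of the $\tau$ such that every point within distance~$\tau$ of~$\mathcal N$ has a unique nearest point in~$\mathcal N$. We use the following facts.
\begin{itemize}
\item[(F1)] The reach is at least $\tau$ if and only if $\dist(y-x,T_x\mathcal N)\le\norm{y-x}^2/(2\tau)$ for all $x,y\in\mathcal N$ \cite[Theorem~4.18]{federer}.
\item[(F2)] In that case, the second fundamental form has norm at most $1/\tau$, the sectional curvatures lie in $[-2/\tau^2,1/\tau^2]$, and the injectivity radius is at least $\pi\tau$ \cite[Proposition~A.1]{aamari}.
\item[(F3)] If moreover $\norm{x-y}\le\tau$, the geodesic distance between $x$ and $y$ is at most $2\tau\arcsin(\norm{x-y}/2\tau)\le2\norm{x-y}$ \cite[Theorem~1]{boissonnat}.
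\end{itemize}

We write $\eta$ for the Haar probability measure on~$G$, and $\mu$ for the normalized volume on~$\man$. The data $x_1,\ldots,x_N$ are i.i.d.\ with law~$\mu$. A single parameter~$R$ bounds all the geometric quantities.

\begin{definition}\label{def:regular}
Let $R\ge2$. A $G$-invariant manifold $\man\subset\CC^n$ of dimension $d=d_G+q$, with $q\ge1$, is \emph{$R$-regular} if $n\le R$ and
\begin{itemize}
\item[(a)] $\man$ lies in the closed unit ball and has reach at least $1/R$;
\item[(b)] $\mu\{y:\dist(y,G\cdot x)\le t\}\ge t^q/R$ for all $x\in\man$ and $0<t\le1$;
\item[(c)] $G$ acts freely on $\man$, and each of its orbits in $\man$ has reach at least $1/R$.
\end{itemize}
\end{definition}
Condition~(b) says that the quotient is not too large and has no parts of negligible mass. The orbits may still have exponentially large covering numbers.

\subsection{The $G$-GL and the spectral problem}
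Let $\mathcal H=L^2(\{1,\ldots,N\}\times G)$. The normalized $G$-GL of~\cite{rosen} is $\tilde L=I-D^{-1}W$, where
\begin{equation}
\{Wf\}(i,A)=\sum_{j=1}^N\int_GK(Ax_i,Bx_j)f(j,B)\,d\eta(B),
\end{equation}
and $D$ is multiplication by $D_{ii}=\sum_j\int_GK(x_i,Bx_j)\,d\eta(B)$. The group acts on $\mathcal H$ by $(B\cdot f)(i,A)=f(i,B^{-1}A)$, and on $L^2(\man)$ by $(B\cdot f)(x)=f(B^{-1}x)$. These actions commute with $\tilde L$ and with $\Delta_\man\ge0$.

For an irreducible unitary representation (IUR)~$\ell$, let $\lambda^\ell=(\lambda^\ell_1\le\lambda^\ell_2\le\cdots)$ and $\hat\lambda^\ell$ list the eigenvalues of $\Delta_\man$ and of $\frac4\eps\tilde L$ on the $\ell$-isotypic components, with multiplicity. By~\cite{rosen}, $\hat\lambda^\ell$ is obtained by diagonalizing one matrix of size $N\dim\ell$. The trivial IUR is denoted by~$0$. Finite lists are padded with $+\infty$, and lists are compared by
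\begin{equation}
\delta_R(\lambda,\lambda')=\sup_j\left|\min(\lambda_j,R)-\min(\lambda'_j,R)\right|.
\end{equation}

\begin{definition}\label{def:problem}
In the \emph{spectral problem}, one is given $G$, $R$, $q$, an IUR~$\ell$, and $N$ samples from an unknown $R$-regular manifold. One must output, with probability at least $2/3$, a list $\lambda'$ with $\delta_R(\lambda',\lambda^\ell)\le1/R$.
\end{definition}
Running time counts bit operations, and is at least $\max(N,d_G)$ by convention. Real inputs are given by their binary expansions, and an algorithm may read as many digits as it has time for. Our reductions are described over the reals, and are carried out with a number of digits polynomial in the running time.

\subsection{Learning with errors}
\begin{definition}
The input of $\LWE(m,b)$ is a stream of pairs $(a,\theta)$, where the vectors $a$ are independent and uniform in $\{0,\ldots,2^b-1\}^m$, and $\theta\in\RR/\ZZ$. In one case the numbers $\theta$ are independent and uniform. In the other, $\theta=2^{-b}\dprod au+e \bmod 1$, for a single uniform secret $u\in\{0,\ldots,2^b-1\}^m$ and independent centered Gaussian errors~$e$ of standard deviation $2^{-b/2}$. The \emph{advantage} of a test is the absolute difference of its acceptance probabilities in the two cases.
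\end{definition}

\begin{hypothesis}\label{hyp:poly}
For every $c\ge2$ and all large $m$, no randomized circuit of size $m^c$ has advantage $m^{-c}$ against $\LWE(m,\lceil c\log_2m\rceil)$.
\end{hypothesis}

\begin{hypothesis}\label{hyp:strong}
For every $\kappa\in(0,1)$, all large $m$, and $2\log_2m\le b\le m^{2/3}$, no randomized circuit of size $S=2^{(m/b)^{1-\kappa}}$ has advantage $1/S$ against $\LWE(m,b)$.
\end{hypothesis}
Both hypotheses concern classical computation. The first is the usual LWE assumption with a polynomial modulus, and is supported by reductions from worst-case lattice problems~\cite{regev,brakerski,peikert}. The second says that attacks by block reduction, whose cost is $2^{\tilde O(m/b)}$~\cite{schnorr,micreg}, are essentially optimal. It is insensitive to the constant in the exponent, which is what recent algorithms such as~\cite{hhan} improve.

\section{Sample complexity of the $G$-GL}\label{sec:samples}
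We begin by showing that no exponential factor is hidden in the statistical gain.

\begin{theorem}\label{thm:samples}
There is an absolute constant $C_0$ with the following property. Let $G$ be any compact group of unitary matrices, let $\man$ be $R$-regular, and suppose that
\begin{equation}
\eps\le R^{-C_0},\qquad N\ge\eps^{-(q+5)}.
\end{equation}
Then, with probability at least $1-\eps$, we have $\delta_R(\hat\lambda^\ell,\lambda^\ell)\le\eps^{1/5}$ for all IURs~$\ell$ simultaneously.
\end{theorem}
Appendix~\ref{app:samples} contains the proof, which does not use condition~(c) of Definition~\ref{def:regular}. The $G$-GL therefore solves the spectral problem with $R^{O(q)}$ samples, although $d$ and $d_G$ may be comparable to~$R$. The reason is that the volume of~$\man$ enters the proof only through its logarithm.

\section{Computing the spectrum for tori}\label{sec:algorithm}
Now let $G$ be a torus of dimension $k=d_G$. It is specified by a weight matrix $\Omega\in\ZZ^{n\times k}$ with rows $w_1,\ldots,w_n$, through the faithful representation
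\begin{equation}
A(s)=\diag\big(e^{2\pi i\dprod{w_1}s},\ldots,e^{2\pi i\dprod{w_n}s}\big),\qquad s\in\TT^k=\RR^k/\ZZ^k.
\end{equation}
The IURs are indexed by $\ell\in\ZZ^k$. On the $\ell$-isotypic component, $W$ acts as the $N\times N$ matrix with entries
\begin{equation}\label{eq:What}
\hat W^\ell_{ij}=\int_{\TT^k}K(x_i,A(s)x_j)\,e^{-2\pi i\dprod\ell s}\,ds .
\end{equation}

The integral~\eqref{eq:What} is negligible unless the orbits of $x_i$ and $x_j$ are close. Suppose that they are, and that we have found $s_{ij}$ such that $y=A(s_{ij})x_j$ is close to~$x_i$. The tangent space of the orbit at~$y$ is the range of
\begin{equation}\label{eq:J}
J:\RR^k\to\CC^n,\qquad Jt=2\pi i\,\diag(\Omega t)\,y .
\end{equation}
Put $\Gamma=\operatorname{Re}(J^*J)$, and write $x_i-y=Jt_0+x^\perp$ with $x^\perp$ orthogonal to that range. Replacing the orbit by its tangent space turns~\eqref{eq:What} into a Gaussian integral, whose value is
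\begin{equation}\label{eq:closed}
\tilde W^\ell_{ij}=\frac{(\pi\eps)^{k/2}}{\sqrt{\det\Gamma}}\exp\left(-\frac{\norm{x^\perp}^2}{\eps}-\pi^2\eps\,\ell^T\Gamma^{-1}\ell-2\pi i\dprod\ell{s_{ij}+t_0}\right).
\end{equation}
What remains is to find $s_{ij}$. This is a lattice decoding problem, and it becomes easier as the orbits get closer. A larger sample allows a smaller bandwidth, so that only easier pairs have to be aligned. Algorithm~\ref{alg:main} exploits this.

\begin{algorithm}[h]
\caption{Eigenvalues of a torus-invariant manifold}\label{alg:main}
\begin{algorithmic}[1]
\Statex \textbf{Input:} $\Omega$, $R$, $q$, $\ell\in\ZZ^k$, and the points $x_1,\ldots,x_N$.
\State Set $\eps=N^{-1/(q+5)}$ and $\beta=\lceil k\,(35\log R/\log(1/\eps))^2\rceil$.
\State Set $s_{ii}=0$. For $i<j$, compute $s_{ij}$ by the alignment procedure of Lemma~\ref{lem:align}, which uses lattice reduction with block size~$\beta$.
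\State For $i\le j$, if $\norm{x_i-A(s_{ij})x_j}\le\eps^{3/8}$, evaluate $\tilde W^\ell_{ij}$ and $\tilde W^0_{ij}$ by~\eqref{eq:closed}. Otherwise set them to zero. Complete both matrices to Hermitian ones.
\State Set $\tilde D_{ii}=\sum_j\tilde W^0_{ij}$, and return the eigenvalues $\tilde\lambda^\ell$ of $\frac4\eps(I-\tilde D^{-1}\tilde W^\ell)$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:algorithm}
There are absolute constants $C_0,C$ with the following property. Let $G$ be a torus whose weights are at most $R$ in absolute value, let $\man$ be $R$-regular, let $\norm\ell_\infty\le2^R$, and let $N\ge R^{C_0(q+5)}$. Then Algorithm~\ref{alg:main} runs in time
\begin{equation}\label{eq:time}
T\le N^C\exp\left(\frac{Cq^2\,d_G\log^2R}{\log^2N}\right),
\end{equation}
and with probability at least $1-\eps$ its output satisfies $\delta_R(\tilde\lambda^\ell,\lambda^\ell)\le\eps^{1/10}\le1/R$.
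\end{theorem}
We prove this in Appendix~\ref{app:algorithm}. Taking $\log N\approx(q^2d_G\log^2R)^{1/3}+C_0(q+5)\log R$, we solve the spectral problem in time
\begin{equation}
R^{O(q)}\exp\Big(O\big((q^2d_G\log^2R)^{1/3}\big)\Big).
\end{equation}
For comparison, a grid with only two nodes in each direction already has $2^{d_G}$ points.

\section{Computational lower bounds}\label{sec:lower}
\subsection{Pseudorandom invariant manifolds}
Define $\iota:\RR^n\to\CC^n$ and the torus $\mathcal T_n$ by
\begin{equation}
\iota(\theta)=n^{-1/2}\big(e^{2\pi i\theta_1},\ldots,e^{2\pi i\theta_n}\big),\qquad\mathcal T_n=\iota(\RR^n).
\end{equation}
Fix a manifold $Q$ of dimension $q\ge1$ in the unit ball of some~$\RR^p$, whose uniform measure can be sampled in polynomial time. The next theorem hides $Q$ as the quotient of a submanifold of~$\mathcal T_n$. Its constants depend on~$Q$.

\begin{theorem}\label{thm:pseudo}
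Let $k$ be large, let $n=k^2$, and let $N,m,b$ be positive integers with $b\ge50\log_2(Nk)$ and $mb\le k$. There are a random weight matrix $\Omega\in\{0,1\}^{n\times k}$, whose law depends only on~$k$, and a random invariant manifold $\man\subset\mathcal T_n$ such that:
\begin{enumerate}
\item $\man$ is $k^4$-regular. It is the Riemannian product of an orbit and a manifold that is $(1+O(1/k))$-bi-Lipschitz to $\frac{\pi}{5k^3}Q$.
\item Suppose that a test running in time~$T$, given $\Omega$ and $N$ points, distinguishes samples of~$\man$ from uniform points of~$\mathcal T_n$ with advantage~$\Delta$. Then there is a test for $\LWE(m,b)$ with running time $(TNk)^{O(1)}$ and advantage at least $(\Delta-O(1/k))/N$.
\end{enumerate}
\end{theorem}
The proof is in Appendix~\ref{app:pseudo}, and its idea is as follows. The phases of a data point have the form $\Omega s+\gamma(t)$, where $s$ is the position on the orbit and $t\in Q$. Invariance makes $s$ a fresh uniform secret for each point. We add to~$\gamma$ a Gaussian field whose correlation length is far below the distance between samples, so that each point also receives a fresh error. An amplitude of $(Nk)^{-O(1)}$ keeps the field small in~$C^2$, and so it barely affects the geometry.

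The uniform distribution on $\mathcal T_n$ does not depend on~$Q$. Hence, under Hypothesis~\ref{hyp:poly}, no polynomial-time algorithm can find even the dimension of a regular invariant manifold, or decide whether it is connected.

\subsection{Optimality of the trade-off}
\begin{theorem}\label{thm:lower}
Fix $q\ge1$. Consider an algorithm that solves the spectral problem with $\ell=0$ and $R=k^4$, for all tori of dimension~$k$ with weights in $\{0,1\}$, using $N=N(k)$ samples and time $T=T(k)$.
\begin{enumerate}
\item Under Hypothesis~\ref{hyp:poly}, $T$ is not bounded by a polynomial in~$k$.
\item Under Hypothesis~\ref{hyp:strong}, there is $c>0$ such that for every $\kappa\in(0,1)$ and all large~$k$,
\begin{equation}\label{eq:lower}
\log T\ge c\left(\frac{k}{\log^2(Nk)}\right)^{1-\kappa}\qquad\text{and}\qquad\log T\ge k^{1/3-\kappa}.
\end{equation}
\end{enumerate}
\end{theorem}
We derive this from Theorem~\ref{thm:pseudo} in Appendix~\ref{app:lower}. Together with~\eqref{eq:time} and $T\ge N$, it gives~\eqref{eq:tradeoff}. By Theorem~\ref{thm:samples}, the exact $G$-GL succeeds on the same manifolds with polynomially many samples. So, under Hypothesis~\ref{hyp:poly}, no method approximates the eigenvalues of the $G$-GL in polynomial time for all groups.

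\subsection{A fixed non-abelian action}
The hardness is not an artifact of choosing the group at random, or of its being abelian. Let $G=SU(2)^\nu$ act on
\begin{equation}
V_\nu=(\CC^3)^\nu\oplus\bigoplus_{S\subset\{1,\ldots,\nu\},\ 1\le|S|\le3}\ \bigotimes_{a\in S}\CC^2 .
\end{equation}
The $a$-th factor of $G$ acts by the adjoint representation on the $a$-th copy of $\CC^3$, and by the standard representation on each tensor factor labeled~$a$.

\begin{theorem}\label{thm:su2}
Under Hypothesis~\ref{hyp:poly}, no algorithm solves the spectral problem for $SU(2)^\nu$ acting on $V_\nu$, with $q=1$, $\ell=0$ and $R=\nu^4$, in time polynomial in~$\nu$.
\end{theorem}
The proof, in Appendix~\ref{app:su2}, moves the weight matrix from the group into the manifold.

\section{Summary and future work}\label{sec:summary}
A known symmetry removes the dimension of the group from the exponent of the sample complexity, constants included. If LWE is hard, it does not remove it from the running time. For tori, what remains of the curse of dimensionality is at most $\exp(d_G^{1/3+o(1)})$, and exactly that under Hypothesis~\ref{hyp:strong}.

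The matching algorithm is proved only for tori, and it is open whether time $\exp(o(d_G))$ is achievable for all compact connected groups. It would also be useful to characterize the representations for which polynomial time suffices. Finally, our exponents are far from practical, and we have not tested whether~\eqref{eq:closed} competes with quadrature when $d_G$ is moderate.

\appendix
\section{Proof of Theorem~\ref{thm:samples}}\label{app:samples}
In Appendices~\ref{app:samples} and~\ref{app:algorithm}, all implied constants are absolute and $C_0$ is sufficiently large. Since $2\le R\le\eps^{-1/C_0}$, constants and fixed powers of $R$ are absorbed by small powers of~$1/\eps$. Put
\[
r=\eps^{2/5},\qquad\omega=\eps^{2n+10},\qquad Z=\frac{(\pi\eps)^{d/2}}{\Vol(\man)},\qquad D(x)=\int K(x,y)\,d\mu(y).
\]
As $n\le R$, we have $2^ne^{-r^2/4\eps}\le\omega$. This has two consequences.
\begin{itemize}
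\item[(T1)] $K(x,y)\le\omega$ whenever $\norm{x-y}\ge r/2$. By~(F3), this covers all pairs in $\man$ at geodesic distance greater than~$r$.
\item[(T2)] In dimension at most $2n$, the probability density proportional to $e^{-\norm v^2/\eps}$ has mass at most~$\omega$ outside the ball of radius~$r$.
\end{itemize}

\subsection{Local estimates}
\begin{lemma}\label{lem:local}
We have $Z\ge\eps^{2n}$, and hence $\omega\le\eps^{10}Z$. For $x\in\man$ and every unit vector $u\in T_x\man$,
\begin{equation}\label{eq:moments}
D(x)=(1+O(\eps^{1/2}))Z,\qquad\int K(x,y)\dprod u{y-x}^2d\mu(y)\le(1+O(\eps^{1/4}))\frac{\eps Z}2 .
\end{equation}
\end{lemma}
\begin{proof}
Let $y=\exp_xv$ with $\norm v\le r$. By~(F2) and~(F3),
\[
\norm v^2-R^2\norm v^4\le\norm{y-x}^2\le\norm v^2,\qquad\norm{y-x-v}\le R\norm v^2/2 .
\]
By the Rauch comparison theorem, the singular values of the differential of $\exp_x$ at $v$ are $1+O(R^2r^2)$, so its Jacobian is $1+O(dR^2r^2)$. Both $R^2r^4/\eps$ and $dR^2r^2$ are at most $\eps^{1/2}$. Thus, on the geodesic ball of radius~$r$,
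\begin{equation}\label{eq:gauss}
K(x,y)\,d\mu(y)=(1+O(\eps^{1/2}))\,Z\,g(v)\,dv,\qquad g(v)=(\pi\eps)^{-d/2}e^{-\norm v^2/\eps}.
\end{equation}

A maximal $\sqrt\eps$-separated subset of $\man$ has at most $(9/\eps)^n$ points, and by~(F3) the geodesic balls of radius $2\sqrt\eps$ around them cover~$\man$. Each has volume at most twice that of a Euclidean $d$-ball of the same radius, hence at most $2e^4(\pi\eps)^{d/2}$. So $Z\ge(\eps/9)^n/(2e^4)\ge\eps^{2n}$.

The first estimate in~\eqref{eq:moments} now follows from \eqref{eq:gauss}, (T1) and~(T2). For the second, the $L^2(g)$ norm of $\dprod u{y-x}$ on the ball $\norm v\le r$ is at most $\sqrt{\eps/2}+Rr^2\le(1+\eps^{1/4})\sqrt{\eps/2}$, and the rest of $\man$ contributes at most~$4\omega$.
\end{proof}

\subsection{The bias}
Let $Pf(x)=D(x)^{-1}\int K(x,y)f(y)\,d\mu(y)$. This is a compact, positive semi-definite operator of norm one on $L^2(D\mu)$, and it commutes with~$G$. Fix~$\ell$. Let $p_1\ge p_2\ge\cdots$ be the eigenvalues of $P$ on the $\ell$-isotypic component, and put $\bar\lambda^\ell_j=4(1-p_j)/\eps$.

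\begin{lemma}\label{lem:bias}
For every $\ell$, we have $\delta_R(\bar\lambda^\ell,\lambda^\ell)=O(R\eps^{1/4})$.
\end{lemma}
\begin{proof}
For a smooth function $f$,
\[
\dprod f{(I-P)f}_{L^2(D\mu)}=\frac12\iint K(x,y)|f(x)-f(y)|^2\,d\mu(x)\,d\mu(y).
\]
Pairs at geodesic distance greater than $r$ contribute at most $2\omega\int|f|^2d\mu$. For the other pairs we use~\eqref{eq:gauss} and the bound $|f(\exp_xv)-f(x)|^2\le\int_0^1|df(\Phi_t(x,v))|^2dt$, where $\Phi_t$ is the geodesic flow. By Liouville's theorem, $\Phi_t$ preserves the measure $g(v)\,dv\,d\mu(x)$ on the tangent bundle. These pairs therefore contribute at most $(1+O(\eps^{1/2}))\frac{\eps Z}4\int|\nabla f|^2d\mu$. By~\eqref{eq:moments} and the min-max principle,
\begin{equation}\label{eq:up}
\bar\lambda^\ell_j\le(1+O(\eps^{1/2}))\lambda^\ell_j+O(\eps^9).
\end{equation}

For the converse, let $\operatorname{Cov}_x$ and $\operatorname{Var}_x$ refer to a point $y$ with law $D(x)^{-1}K(x,y)\,d\mu(y)$. Differentiating along a unit vector $u\in T_x\man$ gives
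\[
\partial_u(Pf)(x)=\frac2\eps\operatorname{Cov}_x\big(\dprod u{y-x},f(y)\big).
\]
We apply the Cauchy-Schwarz inequality and~\eqref{eq:moments} to the real and imaginary parts of~$f$, and obtain $|\nabla Pf(x)|^2\le(1+O(\eps^{1/4}))\frac2\eps\operatorname{Var}_xf$. Moreover,
\[
\int\operatorname{Var}_xf\;D(x)\,d\mu(x)=\norm f^2_{L^2(D\mu)}-\norm{Pf}^2_{L^2(D\mu)}.
\]
Suppose that $\bar\lambda^\ell_j\le R$, so that $p_j\ge1-\eps R/4$. Let $f$ range over the span of the first $j$ eigenfunctions of~$P$ in the component. The last expression is then at most $(p_j^{-2}-1)\norm{Pf}^2_{L^2(D\mu)}$, and $Pf$ ranges over a $j$-dimensional space of smooth functions in the same component. As $D$ is nearly constant, the min-max principle gives
\begin{equation}\label{eq:down}
\lambda^\ell_j\le(1+O(\eps^{1/4}))\frac2\eps(p_j^{-2}-1)\le(1+O(\eps^{1/4}))\bar\lambda^\ell_j .
\end{equation}
The lemma follows from~\eqref{eq:up} and~\eqref{eq:down}.
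\end{proof}

\subsection{The sampling error}
Let $\bar K(x,y)=\int_GK(x,Ay)\,d\eta(A)$. Then $D(x)=\int\bar K(x,y)\,d\mu(y)$ and $D_{ii}=\sum_j\bar K(x_i,x_j)$. On the unit ball, $\norm{x-Ay}^2$ is $4$-Lipschitz in~$y$. Hence $\bar K(x,y')\ge e^{-4}\bar K(x,y)$ whenever $y'\in\man$ is within distance $\eps$ of $G\cdot y$. Integrating over such $y'$ and using condition~(b), we get
\begin{equation}\label{eq:H}
\bar K(x,y)\le H\,D(x)\quad\text{for all }x,y\in\man,\qquad H=e^4R\eps^{-q}.
\end{equation}

Let $\mathcal F$ be the reproducing kernel Hilbert space of $K$ on~$\man$, on which $G$ acts unitarily. Define a positive semi-definite operator $Y(x)$ on~$\mathcal F$ by
\[
\dprod f{Y(x)f}_{\mathcal F}=D(x)^{-1}\int_G|f(Ax)|^2d\eta(A).
\]
It commutes with~$G$ and has trace $1/D(x)$. It has the same norm as the integral operator on $L^2(G)$ with kernel $K(Ax,Bx)/D(x)$. By the Schur test and~\eqref{eq:H}, $\norm{Y(x)}\le H$.

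Consider the equivariant maps $E:\mathcal F\to L^2(\mu)$ and $E_N:\mathcal F\to\mathcal H$ given by $Ef=D^{-1/2}f$ and $(E_Nf)(i,A)=D_{ii}^{-1/2}f(Ax_i)$. The operators $EE^*$ and $E_NE_N^*$ are equivariantly similar to $P$ and $D^{-1}W$. So, on each isotypic component, $P$ and $D^{-1}W$ have the same nonzero eigenvalues as
\[
\Sigma=E^*E=\mathbb E\,Y(x_1)\qquad\text{and}\qquad\Sigma_N=E_N^*E_N=\sum_{i=1}^N\frac{D(x_i)}{D_{ii}}Y(x_i),
\]
respectively. In particular, $\norm\Sigma=1$. Also $\tr\Sigma\le2\eps^{-2n}$ by Lemma~\ref{lem:local}.

We use the following form of Bernstein's inequality \cite[Theorem~7.7.1]{tropp}. If $X_i$ are independent centered Hermitian matrices with $\norm{X_i}\le H$ and $\sum_i\mathbb EX_i^2\preceq V$, then for $t\ge\sqrt{\norm V}+H/3$,
\[
\Pr\Big\{\Big\lVert\sum_iX_i\Big\rVert\ge t\Big\}\le\frac{8\tr V}{\norm V}\exp\left(-\frac{t^2/2}{\norm V+Ht/3}\right).
\]
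We take $X_i=Y(x_i)-\Sigma$, $V=NH\Sigma$ and $t=N\eps^2$, compress to increasing finite-dimensional subspaces containing a top eigenvector of~$\Sigma$, and pass to the limit. This gives
\begin{equation}\label{eq:op}
\Big\lVert\frac1N\sum_iY(x_i)-\Sigma\Big\rVert\le\eps^2,
\end{equation}
except with probability $16\eps^{-2n}e^{-N\eps^4/3H}$.

Given $x_i$, the variables $\bar K(x_i,x_j)/D(x_i)$ with $j\ne i$ are independent, have mean one, and lie in $[0,H]$. The term $j=i$ is at most $H\le N\eps^2$. By the scalar Bernstein inequality,
\begin{equation}\label{eq:deg}
\left|\frac{D_{ii}}{ND(x_i)}-1\right|\le3\eps^2\quad\text{for all }i,
\end{equation}
except with probability $2Ne^{-N\eps^4/3H}$. Since $N\eps^4/3H\ge\eps^{-1/2}\cdot N\eps^{q+5}$ and $q\le2n\le2R$, the two failure probabilities sum to at most~$\eps$.

When \eqref{eq:op} and~\eqref{eq:deg} hold, the positivity of the $Y(x_i)$ gives $\norm{\Sigma_N-\Sigma}=O(\eps^2)$. By Weyl's inequality on each isotypic component, $\delta_R(\hat\lambda^\ell,\bar\lambda^\ell)=O(\eps)$ for all~$\ell$. Zero eigenvalues play no role here, as they correspond to the value $4/\eps>R$. Lemma~\ref{lem:bias} completes the proof.\qed

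\section{Proof of Theorem~\ref{thm:algorithm}}\label{app:algorithm}
We keep the notation of Appendix~\ref{app:samples}, and set $\sigma=1/(100R^2)$ and $r_1=\eps^{3/8}$. For $y\in\man$ and $J$ as in~\eqref{eq:J}, the map $s\mapsto A(s)y$ is an isometry from $\TT^k$, with the flat metric $\norm{J\,\cdot}$, onto the orbit of~$y$. In particular, $u\mapsto A(ut)y$ is a geodesic of the orbit with speed~$\norm{Jt}$.

\subsection{Decoding a lattice of small determinant}
We write $\Lambda^*$ for the dual of a lattice $\Lambda$ within its span. A sublattice is primitive if it is the intersection of the lattice with a subspace. By Minkowski's theorem, a lattice of rank~$\beta$ has a nonzero vector of length at most $\sqrt\beta\,(\det\Lambda)^{1/\beta}$. Shortest and closest vectors in a rational lattice of rank~$\beta$ can be found in time $2^{O(\beta)}$ times a polynomial in the input length~\cite{micvoul}.

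\begin{lemma}\label{lem:decode}
Let $B$ be an integer matrix with at most $R$ rows, $k\le R$ columns, and entries at most $R$ in absolute value. Let $\Lambda$ be the lattice of integer vectors orthogonal to its columns. Suppose that all nonzero vectors of $\Lambda^*$ have length at least~$\sigma$, and let $1\le\beta\le R$ be an integer. Then any $v\in\Lambda^*$ can be recovered from a rational vector $v+e$ with
\[
\norm e<\tfrac12\,\sigma R^{-5-7\sqrt{k/\beta}},
\]
in time $2^{O(\beta)}$ times a polynomial in $R$ and the input length.
\end{lemma}
\begin{proof}
We may assume that $\Lambda\ne0$. We maintain primitive sublattices $0=\Lambda_0\subset\Lambda_1\subset\cdots\subset\Lambda_p=\Lambda$, where the rank increases by at most $\beta$ at the first step and by exactly $\beta$ at the others.

Initially, we choose them among the lattices of vectors of $\Lambda$ supported on the first $j$ coordinates, whose ranks increase by at most one with~$j$. The integer points of a rational subspace of $\RR^j$ and those of its orthogonal complement form lattices of equal determinant. Hadamard's inequality, applied to the columns of~$B$, therefore gives
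\begin{equation}\label{eq:det}
1\le\det\Lambda_i\le R^{2k}.
\end{equation}
The lower bound holds for every integer lattice.

Let $\Theta_i$ be the projection of $\Lambda_i$ orthogonally to~$\Lambda_{i-1}$. Let $e^{-u_i}$ be the length of a shortest nonzero vector of $\Theta_i^*$, and for $i\ge2$ let $a_i=\beta^{-1}\log\det\Theta_i$. We will enforce
\begin{equation}\label{eq:reduced}
a_{i+1}\ge u_i-4\log R,\qquad1\le i<p.
\end{equation}
Suppose that this fails for some~$i$. Take a shortest nonzero $w\in\Theta_i^*$ and let $\Lambda'=\Lambda_i\cap w^\perp$. Then $\Lambda'\supset\Lambda_{i-1}$ and $\det\Lambda'=\norm w\det\Lambda_i$. The projection of $\Lambda_{i+1}$ orthogonally to $\Lambda'$ has rank $\beta+1$ and determinant $\det\Theta_{i+1}/\norm w$. Let $z$ be a shortest nonzero vector in it, and replace $\Lambda_i$ by the preimage of $\ZZ z$ in~$\Lambda_{i+1}$. The new lattice is primitive and has the same rank. Its determinant is the old one multiplied by
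\[
\norm w\norm z\le\sqrt{\beta+1}\,\big(\norm w^\beta\det\Theta_{i+1}\big)^{1/(\beta+1)}=\sqrt{\beta+1}\;e^{(a_{i+1}-u_i)\beta/(\beta+1)}\le\frac{\sqrt{R+1}}{R^2}<\frac12 .
\]
The other sublattices are unchanged. Thus \eqref{eq:det} is preserved, and \eqref{eq:reduced} is reached after at most $2kR\log_2R$ replacements. By~\eqref{eq:det}, LLL reduction keeps all bases of polynomial length.

Minkowski's theorem gives $u_i\ge a_i-\log R$ for $i\ge2$. With~\eqref{eq:reduced}, it follows that both $a_{i+t}$ and $u_{i+t}$ are at least $u_i-5t\log R$ for $1\le t\le p-i$. Take $t=\lceil\sqrt{k/\beta}\rceil$. If $t\le p-i$, then
\[
\beta t\,(u_i-5t\log R)\le\beta\sum_{j=1}^ta_{i+j}=\log\frac{\det\Lambda_{i+t}}{\det\Lambda_i}\le2k\log R,
\]
so $u_i\le(5+7\sqrt{k/\beta})\log R$. If $t>p-i$, then $u_i\le u_p+5\sqrt{k/\beta}\log R$, and $u_p\le\log(1/\sigma)$ because $\Theta_p^*\subset\Lambda^*$. In both cases $\norm e<e^{-u_i}/2$.

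Finally, let $\pi_i$ be the orthogonal projection onto the span of~$\Lambda_i$. It maps $\Lambda^*$ onto~$\Lambda_i^*$. Once $\pi_{i-1}v$ is known, $\pi_iv$ lies in a known coset of~$\Theta_i^*$, and it is the unique point of that coset closest to $\pi_i(v+e)$. So $p$ closest vector computations in rank at most~$\beta$ recover $v=\pi_pv$.
\end{proof}

\subsection{Aligning nearby orbits}
The phases of small coordinates are unreliable, and must be discarded. The next lemma shows that the reach of the orbit allows this. For $y\in\man$, let $S$ be any set of indices such that $|y_j|\ge\sigma$ for $j\in S$ and $|y_j|\le2\sigma$ for $j\notin S$. Let $\Omega_S$ consist of the corresponding rows of~$\Omega$.

\begin{lemma}\label{lem:rigid}
Suppose that $t\in\RR^k$ and $\Omega_St=z+e$, with $z\in\ZZ^S$ and $\norm e\le\sigma$. Then $z\in\Omega_S\ZZ^k$ and $\norm{A(t)y-y}\le7\norm e$.
\end{lemma}
\begin{proof}
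We have $\norm{A(t)y-y}\le2\pi\sigma+4\sigma\sqrt n\le11\sigma\sqrt R\le1/R$. By~(F3), applied to the orbit, there is $t'\in t+\ZZ^k$ with $\norm{Jt'}\le22\sigma\sqrt R$. By~(F2), the acceleration of the geodesic $u\mapsto A(ut')y$ has norm at most $R\norm{Jt'}^2$. In each coordinate, this gives
\begin{equation}\label{eq:acc}
4\pi^2|y_j|\dprod{w_j}{t'}^2\le R\norm{Jt'}^2 .
\end{equation}
For $j\in S$ we get $\dprod{w_j}{t'}^2\le484R^2\sigma/(4\pi^2)<1/4$. The vectors $\Omega_St'$ and $e$ are congruent modulo $\ZZ^S$ and have entries in $(-\frac12,\frac12)$, so they are equal. Hence $z=\Omega_S(t-t')$. Using~\eqref{eq:acc} for $j\notin S$,
\[
\norm{Jt'}^2=4\pi^2\sum_j|y_j|^2\dprod{w_j}{t'}^2\le4\pi^2\norm e^2+2\sigma nR\norm{Jt'}^2\le4\pi^2\norm e^2+\tfrac1{50}\norm{Jt'}^2 .
\]
Therefore $\norm{A(t)y-y}\le\norm{Jt'}\le7\norm e$.
\end{proof}

\begin{lemma}\label{lem:align}
Let $\beta$ be as in Algorithm~\ref{alg:main}. Given $x,y\in\man$, one can compute in time $2^{O(\beta)}N^{O(1)}$ a point $s\in\TT^k$ such that $\norm{x-A(s)y}\le r_1/2$ whenever $\dist(x,G\cdot y)\le r$.
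\end{lemma}
\begin{proof}
Let $\Pi$ be the orthogonal projection of $\RR^S$ onto $\ker\Omega_S^T$, and let $\Lambda=\ZZ^S\cap\ker\Omega_S^T$. Then $\Lambda^*=\Pi\ZZ^S$. If $z\in\ZZ^S$ and $\norm{\Pi z}\le\sigma$, then Lemma~\ref{lem:rigid} with $e=-\Pi z$ shows that $\Pi z=0$. Moreover $\beta\le k\le n\le R$. So Lemma~\ref{lem:decode} applies, and by the choice of~$\beta$ its decoding radius is at least $\frac12\sigma R^{-5}\eps^{1/5}>r/\sigma$.

Suppose that $\norm{x-A(s^*)y}\le r$. For $j\in S$, let $\theta_j$ be a sufficiently accurate rational approximation of the argument of the ratio of the $j$-th coordinates of $x$ and~$y$, divided by~$2\pi$. Since $|y_j|\ge\sigma$,
\[
\theta=\Omega_Ss^*+z+e,\qquad z\in\ZZ^S,\qquad\norm e\le r/\sigma\le\sigma .
\]
We decode $\Pi\theta=\Pi z+\Pi e$ to find $\Pi z$, and solve a linear Diophantine system to find $z'\in\ZZ^S$ with $\Pi z'=\Pi z$. We then solve $\Omega_Ss=(I-\Pi)(\theta-z')$ for~$s$. This gives
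\[
\Omega_S(s-s^*)=(z-z')+(I-\Pi)e .
\]
By Lemma~\ref{lem:rigid}, $\norm{x-A(s)y}\le r+7r/\sigma\le r_1/2$. If a coordinate of $x$ indexed by $S$ has modulus below $\sigma/2$, then $\dist(x,G\cdot y)>r$ and we may return any~$s$.
\end{proof}

\subsection{Accuracy of the closed formula}
Write $K_{ij}(s)=K(x_i,A(s)x_j)$. For a pair $i\le j$ that passes the test in Step~3, let $y=A(s_{ij})x_j$ and define
\[
\phi(t)=e^{-\norm{x_i-y-Jt}^2/\eps},\qquad\tilde K_{ij}(s)=\sum_{z\in\ZZ^k}\phi(s-s_{ij}+z).
\]
For the other pairs $i\le j$ put $\tilde K_{ij}=0$, and set $\tilde K_{ji}(s)=\tilde K_{ij}(-s)$. The $\ell$-th Fourier coefficient of $\tilde K_{ij}$ is $\tilde W^\ell_{ij}$. So Algorithm~\ref{alg:main} diagonalizes the $\ell$-component of the $G$-GL with $K_{ij}$ replaced by~$\tilde K_{ij}$. We claim that
\begin{equation}\label{eq:split}
K_{ij}=K'_{ij}+F_{ij},\qquad\tilde K_{ij}=(1+O(\eps^{1/9}))K'_{ij}+\tilde F_{ij},
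\end{equation}
where all the functions are non-negative, and $F_{ij}$ and $\tilde F_{ij}$ have integrals at most~$2\omega$. By symmetry, it is enough to consider $i\le j$.

If the pair fails the test, then $\dist(x_i,G\cdot x_j)>r$ by Lemma~\ref{lem:align}. Thus $K_{ij}\le\omega$ by~(T1), and we take $K'_{ij}=0$.

Otherwise, let $\mathcal B=\{t:\norm{Jt}\le4r_1\}$, which injects into $\TT^k$ by~(F2). Let $K'_{ij}$ be the restriction of $K_{ij}$ to $s_{ij}+\mathcal B$. Outside this set, (F3) gives $\norm{A(s)x_j-y}\ge2r_1$. There $\norm{x_i-A(s)x_j}\ge r_1\ge r$, and $K_{ij}\le\omega$. For $t\in\mathcal B$, (F2) gives $\norm{A(t)y-y-Jt}\le8Rr_1^2$, and so
\[
\big|\log K_{ij}(s_{ij}+t)-\log\phi(t)\big|=O(Rr_1^3/\eps)=O(R\eps^{1/8})=O(\eps^{1/9}).
\]
The Gaussian $\phi$ is centered at $t_0$, and $\norm{Jt_0}\le r_1$. By~(T2), at most a fraction $\omega$ of its mass lies outside~$\mathcal B$. Its mass inside is at most one, since $\phi\le1$ and $\mathcal B$ injects into~$\TT^k$. So its mass outside is at most $2\omega$, which proves~\eqref{eq:split}.

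By \cite{rosen}, the Rayleigh quotient of $\tilde L$ is
\[
\frac{\frac12\sum_{i,j}\iint K_{ij}(s'-s)\,|f(i,s)-f(j,s')|^2\,ds\,ds'}{\sum_iD_{ii}\int|f(i,s)|^2ds},
\]
and the same identity holds for $\tilde K$ and~$\tilde D$. The terms $F_{ij}$ and $\tilde F_{ij}$ contribute $O(N\omega)\norm f_{\mathcal H}^2$ to the numerator and to the denominator. When~\eqref{eq:deg} holds, $D_{ii}\ge NZ/2\ge N\omega\eps^{-10}/2$. Passing from $K$ to $\tilde K$ therefore changes the quotient by a factor $1+O(\eps^{1/9})$ and an additive term $O(\eps^{10})$. The min-max principle gives $\delta_R(\tilde\lambda^\ell,\hat\lambda^\ell)=O(R\eps^{1/9})$. On the event where \eqref{eq:op} and~\eqref{eq:deg} hold, we conclude that $\delta_R(\tilde\lambda^\ell,\lambda^\ell)\le\eps^{1/10}/2$.

It remains to count operations. The entries of $\Gamma$ are $O(R^2)$. Also $\sqrt{\det\Gamma}$ is the volume of the orbit, which is at least that of a $k$-ball of radius $1/R$. So $\norm{\Gamma^{-1}}\le\exp(R^{O(1)})$. On the event above, $\tilde D_{ii}\ge\eps^{2n}$. The comparisons with $\sigma$ and $r_1$ need only be correct up to a factor of two. Hence $(R\log N)^{O(1)}$ digits keep the numerical error below $\eps^{1/10}/2$. The total time is $2^{O(\beta)}N^{O(1)}$, which is~\eqref{eq:time}.\qed

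\section{Proofs of Theorems~\ref{thm:pseudo} and~\ref{thm:lower}}\label{app:pseudo}
From here on, constants may depend on~$Q$. We call $\Omega\in\ZZ^{n\times k}$ \emph{separated} if it has rank~$k$, and every integer vector within distance $1/n$ of $\Omega\RR^k$ belongs to~$\Omega\ZZ^k$.

\subsection{Random weight matrices}
\begin{lemma}\label{lem:random}
Let $n=k^2$ and let $\Omega$ be uniform in $\{0,1\}^{n\times k}$. With probability $1-O(1/k)$, the matrix $\Omega$ has rank~$k$, has no zero row, and satisfies
\begin{equation}\label{eq:sep}
z\in\ZZ^n,\ s\in\RR^k,\ \norm{z-\Omega s}_\infty<\frac1{20k}\quad\Longrightarrow\quad z\in\Omega\ZZ^k .
\end{equation}
For $k>20$, such a matrix is separated.
\end{lemma}
\begin{proof}
Let $|\cdot|_\TT$ be the distance to the nearest integer. Suppose that $|s_a|_\TT\ge1/(5k)$ for some~$a$. Flipping the $a$-th entry of a row $w$ changes $\dprod ws$ by~$s_a$, so $|\dprod ws|_\TT\ge1/(10k)$ with probability at least~$1/2$. We take a union bound over the grid of spacing $1/(100k^2)$ in~$\TT^k$, and round an arbitrary $s$ to this grid. Except with probability $(100k^2)^k2^{-n}$, every $s$ with $\max_a|s_a|_\TT\ge1/(4k)$ then has a row with $|\dprod ws|_\TT\ge1/(20k)$.

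On this event $\Omega$ has rank~$k$, since a nonzero vector in its kernel could be scaled to have $\norm s_\infty=1/2$. Under the premise of~\eqref{eq:sep}, we have $s=z'+s'$ with $z'\in\ZZ^k$ and $\norm{s'}_\infty<1/(4k)$. The integer vector $z-\Omega z'$ then has entries smaller than one in absolute value, so it vanishes. Finally, a zero row occurs with probability at most $n2^{-k}$.
\end{proof}

\subsection{Storing the errors in the manifold}
For a weight matrix $\Omega$ with $n-k\ge p$, put $U=\Omega\RR^k$ and $\rho=1/(10n)$. Let $F:\RR^p\to U^\perp$ be a linear isometry, computed from $\Omega$ by Gram-Schmidt orthogonalization.

\begin{lemma}\label{lem:hide}
Let $\Omega$ be separated, let $n\ge k+p$ be large, and let $0<\alpha\le(Nn)^{-7}$. There is a random $n^2$-regular manifold $\man\subset\mathcal T_n$, which is the Riemannian product of an orbit and a manifold that is $(1+O(1/n))$-bi-Lipschitz to $2\pi\rho n^{-1/2}Q$, with the following property. The law of $N$ samples from~$\man$, averaged over~$\man$, is within total variation distance $O(1/n)$ of the law of
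\begin{equation}\label{eq:ideal}
\iota(\Omega s_i+e_i+\rho Ft_i),\qquad i=1,\ldots,N.
\end{equation}
Here $s_i$ is uniform in $\TT^k$, $e_i\sim\mathcal N(0,\alpha^2I_n)$, $t_i$ is uniform in~$Q$, and all are independent.
\end{lemma}
\begin{proof}
\emph{Construction.} Fix a smooth function $\psi$, supported in $(-1,1)^p$, such that $\sum_{c\in\ZZ^p}\psi(t-c)^2=1$ for all~$t$. Let $L=N^2n$, let $g_c\sim\mathcal N(0,I_n)$ be independent, and put
\[
\xi(t)=\alpha\sum_{c\in\ZZ^p}\psi(Lt-c)\,g_c .
\]
Each $\xi(t)$ has law $\mathcal N(0,\alpha^2I_n)$. The values of $\xi$ at points whose mutual distances in the maximum norm are at least $2/L$ are independent.

Only $O(L^p)$ indices $c$ affect $\xi$ on the unit ball. Except with probability $O(L^pe^{-L^2/8})=O(1/n)$, all of them have $\norm{g_c}\le L$. In the exceptional case we replace $\xi$ by zero. On the unit ball, $\xi$ and its first two derivatives are then bounded by
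\begin{equation}\label{eq:small}
O(\alpha L^3)\le\frac{\rho}{Nn}.
\end{equation}
Let $\Pi$ be the orthogonal projection onto~$U^\perp$, and define
\[
\gamma(t)=\rho Ft+\Pi\xi(t),\qquad Q'=\gamma(Q)\subset U^\perp,\qquad\man=\iota(U+Q').
\]
By~\eqref{eq:small}, $\gamma/\rho$ is $(1+O(1/Nn))$-bi-Lipschitz and has bounded second derivatives. So $Q'$ has diameter at most~$3\rho$. By Taylor's formula and (F1) for~$Q$, the vector $\gamma(t')-\gamma(t)$ is within $O(\rho\norm{t'-t}^2)$ of $T_{\gamma(t)}Q'$. Hence $Q'$ has reach at least $c\rho$, for some $c>0$.

\emph{Regularity.} Separation has the following consequence:
\begin{equation}\label{eq:sheets}
\theta\in U+Q',\quad\theta'\in U+Q'+z,\quad z\in\ZZ^n,\quad\norm{\theta'-\theta}\le\frac1{2n}\quad\Longrightarrow\quad z\in\Omega\ZZ^k .
\end{equation}
Indeed, $\norm{\Pi z}\le1/(2n)+3\rho<1/n$. Thus $\iota$ embeds $(U/\Omega\ZZ^k)\times Q'$ in $\CC^n$, multiplying lengths by $2\pi/\sqrt n$, and $\TT^k$ acts freely and transitively on the first factor. This gives the product structure. The tube of radius $t\le1$ around an orbit contains all points whose second component lies in a ball of radius $t\sqrt n/2\pi$ in~$Q'$. Its measure is at least $ct^q$, so condition~(b) holds.

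To bound the reach, take $x=\iota(\theta)$ and $y=\iota(\theta')$ in~$\man$, with $\theta\in U+Q'$ and $h=\theta'-\theta\in[-\frac12,\frac12]^n$. Then $\norm{y-x}\ge4\norm h/\sqrt n$. If $\norm h>1/(2n)$, this gives $\norm{y-x}\le n^{3/2}\norm{y-x}^2$. Otherwise $\theta'\in U+Q'$ by~\eqref{eq:sheets}, and so $h$ is within $O(n\norm h^2)$ of $T_\theta(U+Q')$. Moreover, $\norm{y-x-d\iota_\theta(h)}\le2\pi^2\norm h^2/\sqrt n$. In both cases,
\[
\dist(y-x,T_x\man)=O(n^{3/2})\norm{y-x}^2 .
\]
By~(F1), the reach of $\man$ is at least $n^{-2}$ for large~$n$. The same argument, with $Q'$ replaced by a point, applies to the orbits.

\emph{Law of the samples.} Given $\xi$, a uniform point of $\man$ is $\iota(\Omega s+\gamma(t))$, where $s$ is uniform and $t$ is independent of $s$, with density $1+O(1/Nn)$ relative to the uniform law on~$Q$. Making all the $t_i$ uniform costs $O(1/n)$ in total variation. Replacing $\Pi\xi(t_i)$ by $\xi(t_i)$ does not change the law, since the difference lies in $U$ and is absorbed by~$s_i$. Undoing the replacement of $\xi$ by zero costs $O(1/n)$. The $t_i$ are now independent of~$\xi$. As $q\ge1$, their mutual distances are at least $2/L$, except with probability $O(N^2/L)=O(1/n)$. Given such $t_i$, the vectors $\xi(t_i)$ are i.i.d.\ with law $\mathcal N(0,\alpha^2I_n)$, as in~\eqref{eq:ideal}.
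\end{proof}

\subsection{The reduction}\label{app:reduction}
We now prove Theorem~\ref{thm:pseudo}. Let $\Omega$ be uniform, conditioned on the event of Lemma~\ref{lem:random}. Let $\man$ be given by Lemma~\ref{lem:hide} with $\alpha=2^{-b/2}\le(Nk)^{-25}$. The first assertion follows.

For the second, take $n$ pairs $(a_j,\theta_j)$ from an instance of $\LWE(m,b)$. Let the $j$-th row of $\Omega$ consist of the $mb$ binary digits of~$a_j$, followed by $k-mb$ fresh random bits. Then $\Omega$ is uniform in $\{0,1\}^{n\times k}$. Moreover, $2^{-b}\dprod{a_j}u=\dprod{w_j}{s^0}$, where $s^0$ lists the numbers $2^{t-b}u_c$, for $1\le c\le m$ and $0\le t<b$, followed by zeros. Draw $s'$ uniformly from $\TT^k$, and add $\Omega s'$ to the vector~$\theta$. In the LWE case we now have
\begin{equation}\label{eq:challenge}
\theta=\Omega s+e\bmod\ZZ^n,
\end{equation}
where $s$ is uniform, $e\sim\mathcal N(0,\alpha^2I_n)$, and $\Omega,s,e$ are independent. In the other case $\theta$ is uniform and independent of~$\Omega$.

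Choose $i$ uniformly from $\{1,\ldots,N\}$. Let the first $i-1$ points be uniform in~$\mathcal T_n$, let the $i$-th be $\iota(\theta+\rho Ft_i)$, and generate the rest by~\eqref{eq:ideal}. Run the given test on $\Omega$ and these points. Let $\pi_j$ be its acceptance probability when the first $j$ points are uniform and the others follow~\eqref{eq:ideal}. Our advantage against $\LWE(m,b)$ is
\[
\Big|\frac1N\sum_{i=1}^N(\pi_{i-1}-\pi_i)\Big|=\frac{|\pi_0-\pi_N|}N .
\]
By Lemmas~\ref{lem:random} and~\ref{lem:hide}, $|\pi_0-\pi_N|\ge\Delta-O(1/k)$.\qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
Let $Q_1$ be the unit sphere in $\RR^{q+1}$, and let $Q_2=Q_1\cup\frac12Q_1$. On the manifolds of Theorem~\ref{thm:pseudo}, the invariant functions are the functions of the second factor. So $\lambda^0_2\ge1$ for $Q_1$, while $\lambda^0_2=0$ for~$Q_2$. Consider the test that runs the algorithm and accepts if its second output exceeds~$1/2$. It accepts with probability at least $2/3$ for $Q_1$, and at most $1/3$ for~$Q_2$. For one of the two, its advantage against uniform points of $\mathcal T_n$ is therefore at least~$1/6$. As $T\ge\max(N,k)$, Theorem~\ref{thm:pseudo} yields a circuit of size $T^{C}$ and advantage $T^{-C}$ against $\LWE(m,b)$, whenever $b\ge50\log_2(Nk)$ and $mb\le k$.

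Suppose that $T\le k^a$. For large $m$, put $b=\lceil c\log_2m\rceil$ and $k=mb\le m^2$, where $c=\max(100(a+1),2aC)$. The conditions on $b$ hold and $T^C\le m^c$, which contradicts Hypothesis~\ref{hyp:poly}.

Now assume Hypothesis~\ref{hyp:strong}. If $\log(Nk)\ge k^{1/3}$, the first inequality in~\eqref{eq:lower} follows from $T^2\ge Nk$. Otherwise, put $b=\lceil50\log_2(Nk)\rceil=O(k^{1/3})$ and $m=\lfloor k/b\rfloor$. Then $2\log_2m\le b\le m^{2/3}$ for large~$k$. The hypothesis gives $C\log_2T\ge(m/b)^{1-\kappa}$, which is the first inequality. Substituting $Nk\le T^2$ in it gives $(\log T)^3\ge ck^{1-\kappa}/4$, and the second inequality follows.\qed

\section{Proof of Theorem~\ref{thm:su2}}\label{app:su2}
\subsection{Sparse weights}
Let $\Omega$ be as in Lemma~\ref{lem:random}. For each row~$w$, with support $\{a_1,\ldots,a_t\}$, introduce new variables $u_0,u_1',u_1,\ldots,u_t',u_t$ and the linear forms
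\[
\varphi_0=u_0,\qquad\varphi_i'=u_i'+u_{i-1}+s_{a_i},\qquad\varphi_i=u_i+u_i'\qquad(1\le i\le t).
\]
Then $u_t=\dprod ws+\varphi_0+\sum_i(\varphi_i-\varphi_i')$. Let $\Omega'$ be the matrix, in the variables $(s,u)$, whose rows are all these forms together with the form $u_t$ for each~$w$. It has $\nu=O(k^3)$ columns and $n'=\nu+k^2-k\le2\nu$ rows. Its rows are the indicator vectors of distinct sets of size at most three.

The change of variables $(s,u)\mapsto(s,\varphi)$ is triangular with unit diagonal, so it is an automorphism of~$\ZZ^\nu$. In the new variables, $\Omega'$ is the map
\[
(s,\varphi)\mapsto(\varphi,\ \Omega s+\Xi\varphi),
\]
where each row of the integer matrix $\Xi$ has at most $2k+1$ nonzero entries, all equal to~$\pm1$. Suppose that an integer vector $(z_1,z_2)$ is within $1/n'$ of such a point. Then
\[
\norm{z_2-\Xi z_1-\Omega s}_\infty\le\frac{1+\sqrt{2k+1}}{k^2}<\frac1{20k}
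\]
for large~$k$. By~\eqref{eq:sep}, $z_2-\Xi z_1\in\Omega\ZZ^k$. Hence $\Omega'$ is separated.

Given the vector $\theta$ of Appendix~\ref{app:reduction}, draw a uniform $\varphi$ and a centered Gaussian $e'$ with covariance $\alpha^2I$, and form $(\varphi+e',\,\theta+\Xi\varphi)$. If $\theta$ is uniform, so is this vector. If $\theta$ follows~\eqref{eq:challenge}, this vector follows \eqref{eq:challenge} with $\Omega'$ in place of~$\Omega$. Also $\alpha\le(Nk)^{-25}\le(Nn')^{-7}$. The reduction of Appendix~\ref{app:reduction} therefore applies to the manifold $\man'\subset\mathcal T_{n'}$ that Lemma~\ref{lem:hide} associates with~$\Omega'$.

\subsection{Passing to $SU(2)^\nu$}
Let $G_0\cong\TT^\nu$ be the diagonal subgroup of $G=SU(2)^\nu$, and let $e_1,e_2$ be the standard basis of~$\CC^2$. The vector $e_S=\bigotimes_{a\in S}e_1\in V_\nu$ is a weight vector of $G_0$, and its weight is the indicator of~$S$. We may thus identify $\CC^{n'}$, equivariantly, with the span of those $e_S$ for which $S$ is a row of~$\Omega'$. Let $h_0\in\RR^3$ be a unit vector whose stabilizer in $SU(2)$ is the diagonal subgroup, put $h=\nu^{-1/2}(h_0,\ldots,h_0)$, and define
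\[
\man=\{A\cdot(h,v)/\sqrt2\;:\;A\in G,\ v\in\man'\}.
\]
The stabilizer of $h$ is~$G_0$. So $\man$ is a smooth bundle over $(S^2)^\nu$ with fiber~$\man'$, and $G$ acts freely on it.

Let $X=(X_1,\ldots,X_\nu)$ have off-diagonal components $X_a\in\mathfrak{su}(2)$, with $X_ae_1=\zeta_ae_2$, and write $|X|^2=\sum_a|\zeta_a|^2$. The tangent space of $\man$ at $x=(h,v)/\sqrt2$ is the sum of $\{0\}\times T_v\man'$ and the space of all vectors $X\cdot(h,v)$. The two summands are orthogonal, since $X\cdot v$ is orthogonal to every~$e_S$. Moreover, $\norm{X\cdot v}^2=\sum_a|\zeta_a|^2\sum_{S\ni a}|v_S|^2$ does not depend on $v\in\mathcal T_{n'}$. By the coarea formula, a uniform point of $\man$ is therefore $A\cdot(h,v)/\sqrt2$, with $A$ Haar distributed and $v$ uniform in~$\man'$.

In particular, samples from $\man'$ can be turned into samples from $\man$ in polynomial time, and $\man$ inherits condition~(b). The gradient of an invariant function is tangent to the fibers, so the invariant eigenvalues of $\man$ are twice those of~$\man'$.

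It remains to bound the reach. By invariance, it suffices to check~(F1) at $x=(h,v)/\sqrt2$. Moving along a shortest arc in each copy of~$S^2$, we can write any $y\in\man$ as $e^X\cdot(h,v')/\sqrt2$, with $v'\in\man'$ and $|X|=O(\sqrt\nu\norm{y-x})$. The operator norm of $X$ on $V_\nu$ is at most $3|X|$. Hence $\norm{v'-v}=O(\sqrt\nu\norm{y-x})$, and
\[
\sqrt2\,(y-x)=X\cdot(h,v)+(0,v'-v)+O(\nu\norm{y-x}^2).
\]
By (F1) for $\man'$, we get $\dist(y-x,T_x\man)=O(\nu n'^2)\norm{y-x}^2=O(\nu^3)\norm{y-x}^2$. The same argument, with $\man'$ replaced by one of its orbits, applies to the orbits of~$G$. Since $\dim V_\nu=O(\nu^3)$, the manifold $\man$ is $\nu^4$-regular for large~$k$.

A polynomial-time algorithm for $SU(2)^\nu$ would thus distinguish the manifolds $\man'$ built from $Q_1$ and from $Q_2$, with $q=1$. As in Appendix~\ref{app:lower}, this contradicts Hypothesis~\ref{hyp:poly}.\qed

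\end{document}
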